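# Adding or Swapping: Exact Limits of Iterative Refinement for Noisy Partial Label Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy partial label learning (PLL), every sample comes with a set of candidate labels that may miss the true one. IRNet repairs such sets by repeatedly inserting confident predictions. Its guarantee assumes an accuracy property of the learner, and it concerns *swapping* labels, whereas the implementation only *adds* them. We ask what these two procedures converge to when the learner is specified. For kernel learners, corrections spread as fronts, which we describe by a deterministic flooding process. The description is exact for two labels, apart from ties, and worst-case optimal for any number of labels. It yields sharp constants. On singleton annotations, voting with adding repairs regions with noise rates up to 4/7, and swapping reaches 2/3. The same mechanism can destroy a consistent classifier. For two classes and a slowly decreasing threshold, adding is generically Bayes consistent exactly when every connected piece of each class has a margin above 1/4 somewhere. Swapping needs 1/2. We also determine how smoothness constraints change these constants.

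## 1 Introduction

PLL replaces the label of each training sample by a candidate set. Average-based learners let all candidates vote [4], while identification-based learners treat the true label as hidden [5]. In noisy PLL, the true label may be absent from the set [6].

Lian et al. [1] proposed IRNet for this task. It detects a sample when some non-candidate outscores every candidate by a threshold, both on the sample and on its augmentations. It then inserts that label and retrains. They prove that this approaches the Bayes classifier under *level set consistency*: the learner's error at a point must be controlled by the noise on more confident points alone. Earlier guarantees for progressive correction use assumptions of the same kind [2], [3].

This assumption does not say how much noise a given learner can overcome. It also leaves two design choices unexplained. The proof in [1] removes a candidate whenever it inserts one, although the experiments favor keeping it, and augmentations play no part in the proof.

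We therefore analyze the procedure with explicit kernel learners, retrained on the same sample for arbitrarily many rounds. Our contributions are as follows.

- We identify a region that refinement purifies. For two labels this gives the exact limit outside a countable family of ties (Theorems 1 and 2).
- We find the critical ratio $\kappa$ of noisy to clean votes that refinement can repair. It exceeds the value 1 at which the unrefined learner fails, and no threshold schedule improves it (Theorem 3).
- We find the critical peak margin $v^*$ for Bayes consistency (Theorem 4). Both effects disappear with few rounds or wide augmentations (Theorem 5).

**Table 1.** Sharp constants. The parameter $\theta\in[0,1/2]$ decreases with the augmentation radius and equals $1/2$ without augmentation.

| Update | Learner | $\kappa$ | $v^*$ | $(\kappa,v^*)$ at $\theta=1/2$ |
|---|---|---|---|---|
| adding | average-based | $2/(2-\theta)$ | $\theta/2$ | $(4/3,\ 1/4)$ |
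| adding | identification-based | $1/\sqrt{1-\theta}$ | $\theta/(2-\theta)$ | $(\sqrt2,\ 1/3)$ |
| swapping | either | $1/(1-\theta)$ | $\theta$ | $(2,\ 1/2)$ |

Section 2 reviews earlier work. Section 3 contains the model, theorems and proofs. Section 4 applies them to the design of IRNet, and Section 5 concludes.

## 2 Related Works

### 2.1 Noisy Partial Label Learning

Lv et al. [6] prove that bounded average losses are robust under conditions that make the true label dominant. Xu et al. [3] progressively remove false candidates, and Lian et al. [1] insert missing ones. Both analyses assume level set consistency. Our results allow a wrong label to dominate on an open set, assume no accuracy property, and include matching failure statements.

### 2.2 Learning from Noisy Labels

Zhang et al. [2] introduced level set consistency to analyze progressive label correction, which is swapping on singleton sets. Nearest neighbor rules remain consistent under noise that preserves the Bayes classifier [7]. With two labels, adding neutralizes a vote and so resembles Wilson's editing [8], while swapping resembles editing with relabeling [9]. Wei et al. [10] show that minimizers of a consistency-regularized objective correct pseudo-labels under an expansion condition. We are not aware of earlier work that determines the limit or the critical constants of the iteration studied here.

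### 2.3 Growth and Segmentation Models

We borrow three ideas. Testing growth against a half-space is standard in threshold growth [11]; see [12] for bootstrap percolation on random geometric graphs. Our flooding recursion is a continuum relative of multi-object fuzzy connectedness [13]. The argument that ties affect only countably many members of a monotone family is familiar from level set flows [14].

## 3 Methodology

We first specify the procedure and explain the mechanism. We then define the limiting object and prove the results.

### 3.1 Problem Definition

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, which avoids boundary effects, and let $\mathcal Y=\{1,\dots,C\}$. The pairs $(x_n,S_n)$, $n\le N$, are i.i.d., with nonempty $S_n\subseteq\mathcal Y$. Write $\mu$ for the input density and $\nu_S(x)$ for the conditional probability of the set $S$.

Let $K\ge0$ be a bounded, radially nonincreasing kernel with integral 1, supported in the unit ball. For a bandwidth $h$, let $w_n(z)$ be proportional to $K((x_n-z)/h)$, with $\sum_nw_n(z)=1$. We consider two learners.

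**Average-based learner.** For any $C\ge2$ and weights $0<\omega(k)\le\omega(1)=1$, put
$$f_j(z)=\sum_n w_n(z)\,\omega(|S_n|)\,\mathbb I[j\in S_n].$$
The choice $\omega\equiv1$ is voting, and $\omega(k)=1/k$ gives a probability vector.

**Identification-based learner.** For $C=2$, let the probability vector $f(z)$ maximize $\sum_nw_n(z)\log\sum_{j\in S_n}f_j$. If the sets $\{1\}$ and $\{2\}$ have total weights $g$ and $e$, then $f_1-f_2=(g-e)/(g+e)$. We take this to be 0 when $g=e=0$.

Accordingly, put $\Phi(g,e)=g-e$ for the first learner and $\Phi(g,e)=(g-e)/(g+e)$ for the second.

**Refinement.** A schedule consists of thresholds $\tau_1,\dots,\tau_R>0$ and may depend on $N$. We model smoothness constraints by the *views* of $x_n$, which are all $z$ with $|z-x_n|\le\rho h$, for a fixed $\rho\ge0$.

In round $t$, we compute $f$ from the current sets. Sample $n$ is corrected with $i\notin S_n$ if, at every view, $i$ is a highest-scoring non-candidate and exceeds every candidate by at least $\tau_t$. Ties are broken arbitrarily, and corrections are simultaneous. *Adding* inserts $i$. *Swapping* also removes the lowest-scoring old candidate. We write $s=0$ for adding and $s=1$ for swapping. The output is $\arg\max_jf_j$, computed from the final sets.

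### 3.2 Observation and Motivation

The following calculation is only motivation. Take two labels, singleton sets, voting and $\rho=0$. Where the noise rate is $\eta>1/2$, the wrong label leads by $2\eta-1$. It will be inserted once the threshold falls to that value.

Now suppose an adjacent half-space has already been purified. At its edge, half of the wrong votes have been corrected. The true label leads there by $1-3\eta/2$ after adding, and by $1-\eta$ after swapping.

A decreasing threshold reaches the larger lead first. The purified region should therefore advance in time if $\eta<4/7$ for adding, and if $\eta<2/3$ for swapping. However, a region of dominant noise produces the same data as a genuine class with a small margin. The same front should erase such a class.

### 3.3 The Flooding Process

Put
$$\Theta(r)=\int_{z_1>r}K(z)\,dz,\qquad \theta=\Theta(\rho).$$
The function $\Theta$ is Lipschitz and nonincreasing, with $\Theta(0)=1/2$ and $\Theta(-\rho)=1-\theta$.

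Fix a label $j$. Its *clean advantage* and *noise level* are
$$G(x)=\min_{i\ne j}\mathbb E\big[\omega(|S|)\,\mathbb I[j\in S,\ i\notin S]\mid x\big],\qquad H(x)=P(j\notin S\mid x).$$
For $C=2$, these are the probabilities of the two singletons. Define
$$F_x(m,m')=\Phi\big(mG+sm'H,\ (1-m')H+s(1-m)G\big).\tag{1}$$
This will bound the lead of $j$ when a fraction $m$ of the clean votes is intact and a fraction $m'$ of the noisy votes is repaired. We use four levels:
$$a=F(1,0),\qquad b=F(1,\theta),\qquad \bar a=-F(1,0),\qquad \bar b=-F(1-\theta,0).$$
At thresholds below $a$, label $j$ starts a front, and below $b$ its fronts advance. The levels $\bar a,\bar b$ bound the corresponding thresholds for its rivals. We have $a\le b\le1$ and $\bar a\le\bar b\le1$.

For $A,\Sigma\subseteq\mathcal X$, let $[A;\Sigma]$ be the union of the connected components of $A$ that meet $\Sigma$. This set increases with both arguments.

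**Definition 1 (Flooded region).** Given $\sigma_1>\dots>\sigma_L>0$, put $P_0=\emptyset$ and
$$Q_l=\big[\{\bar b\ge\sigma_l\}\setminus P_{l-1};\ \{\bar a\ge\sigma_l\}\big],\qquad P_l=\big[\{b>\sigma_l\}\setminus Q_l;\ \{a>\sigma_l\}\big].\tag{2}$$
The flooded region $P^j$ is the union of $P_L$ over all such finite sequences.

At each level, the rivals first take everything they could reach, and $j$ then takes what it can still reach. The region does not depend on $\mu$, and it depends on the kernel only through $\theta$.

### 3.4 Theoretical Analysis

We write w.h.p. for "with probability tending to 1 as $N\to\infty$."

**Definition 2 (Won point).** A point is *won by $j$* if it has a fixed neighborhood in which, w.h.p., every final set contains $j$, no set that initially contained $j$ is ever modified, and the output classifier equals $j$.

**Definition 3 (Slow schedule).** Let $T(\sigma)$ be the first round with $\tau_t<\sigma$, or $R+1$ if there is none. The schedule *dwells at $\sigma$* if, for every $\delta>0$,
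$$h\cdot\#\{t<T(\sigma):\tau_t\le\sigma+\delta\}\to\infty.$$
It is *slow* if it dwells at every $\sigma\in(0,1)$.

A constant threshold with $Rh\to\infty$ dwells at its own value. The geometric schedule analyzed in [1] is slow when its endpoints tend to 1 and 0 and its growth factor is $1+o(h)$. Waiting at a threshold until nothing changes, as in [2], amounts to dwelling there, because idle rounds can be inserted.

**Assumption 1 (Regular data).** The functions $\mu>0$ and $\nu_S$ are continuous, $h\to0$, and $Nh^d/\log N\to\infty$. For the identification-based learner, both singletons have positive probability everywhere.

Let $\Delta$ be the sum of $h$, $\sqrt{\log N/(Nh^d)}$, and the largest oscillation of $\mu$ and the $\nu_S$ over distance $h$. Then $\Delta\to0$.

**Assumption 2 (Swapping only).** When swapping is used, each initial set is a singleton or $\mathcal Y$, and $\min_t\tau_t/\Delta\to\infty$.

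The restriction on sets is automatic for $C=2$, and it covers ordinary noisy labels for every $C$. Adding allows arbitrary sets. Both assumptions are in force below.

**Theorem 1 (Purification by flooding).** If the schedule dwells at $\sigma_1,\dots,\sigma_L$, every point of $P_L$ is won by $j$. Under a slow schedule, every point of $P^j$ is won by $j$.

Call the data *two-label* if only the sets $\{1\}$, $\{2\}$ and $\mathcal Y$ occur. For such data, $G=\nu_{\{1\}}$ and $H=\nu_{\{2\}}$ refer to label 1.

**Theorem 2 (Exact limit).** Consider two-label data with $G,H>0$. Replace $(G,H)$ by $(G+\xi,H-\xi)$, where $|\xi|<\min(\min G,\min H)$. For all but countably many $\xi$, the sets $P^1$ and $P^2$ partition $\mathcal X$ up to a null set. For these $\xi$ and any slow schedule, the output converges in probability to this partition at almost every point.

For any $C$ and any label, $G+H\le1$, so some two-label distribution on $\mathcal Y$ has the same pair $(G,H)$. Thus, for positive non-exceptional pairs, $P^j$ is the largest region that can be guaranteed from $(G,H)$, up to a null set.

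**Theorem 3 (Sharp noise tolerance).** Let $\gamma,\eta>0$, and let $\kappa$ be as in Table 1.

1. Suppose $\eta<\kappa\gamma$. Then the interval
$$I=\Big(\max\{0,\Phi(\eta,\gamma)\},\ \ \Phi\big(\gamma+s\theta\eta,\ (1-\theta)\eta\big)\Big)$$
is nonempty. Fix $\sigma\in I$ and a connected open set $D$ on which $G\ge\gamma$ and $H\le\eta$. Suppose that $a>\sigma$ somewhere in $D$ and $\bar b<\sigma$ on $\partial D$. Under any schedule that dwells at $\sigma$, every point of $D$ is won by $j$.
2. Suppose $\eta>\kappa\gamma$. If two-label data satisfy $(G,H)=(\gamma,\eta)$ at $x$, then under every schedule the output is w.h.p. equal to 2 on a neighborhood of $x$.

The conditions on $a$ and $\bar b$ in part 1 hold when $H$ is small enough on $\partial D$ and at one point of $D$. This describes a badly annotated region surrounded by reliable data. For $D=\mathcal X$, which models an isolated class, one reliable point suffices.

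The next theorem concerns two-label data with $G+H$ equal to a constant $W>0$. Put $v=(G-H)/W$, and suppose the Bayes label is 1 where $v>0$ and 2 where $v<0$. A *piece* is a connected component of $\{v\ne0\}$. Its *peak* is the maximum of $|v|$ on it.

**Theorem 4 (Sharp consistency criterion).** Let the schedule be slow, and let $v^*$ be as in Table 1.

1. Every point of a piece with peak above $v^*$ is won by its Bayes label.
2. Suppose $v$ is continuously differentiable, takes both signs, has nonzero gradient on $\{v=0\}$, and satisfies $\max v\ne\max(-v)$. If some peak is below $v^*$, then a nonempty open set is won by the wrong label.

**Theorem 5 (Absence of flooding).** Suppose $j$ is the unique maximizer of $\mathbb E[\omega(|S|)\mathbb I[j\in S]\mid x]$, taking $\omega\equiv1$ for the identification-based learner. The output is w.h.p. equal to $j$ near $x$ if any of the following holds:

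1. $Rh\to0$;
2. $\rho\ge1$;
3. $\tau_1$ is a constant smaller than $a(x)$.

The proofs rest on four lemmas. Fix $j$. A sample is *clean* if its initial set contains $j$, and *noisy* otherwise. A clean sample is *spoiled* once it has been modified. A region is *pure* if all its samples currently contain $j$ and none is spoiled. The update rule has two immediate consequences.

- **(R1)** A sample containing $j$ is modified only if some label leads $j$ by at least $\tau_t$ at every view.
- **(R2)** If $j$ leads all other labels by at least $\tau_t$ at every view, the sample contains $j$ after the round.

Balls below are open and have radius at most $1/8$. Put $m_z(B)=\int_Bh^{-d}K((x-z)/h)\,dx$. For fixed $r>0$ and all $r'\ge r$,
$$m_z(B(y,r'))=\Theta\Big(\frac{|z-y|-r'}{h}\Big)+O(h/r).\tag{3}$$
Indeed, if the sphere meets $B(z,h)$, then within $B(z,h)$ the ball and its nearest tangent half-space differ only in a slab of width $O(h^2/r)$. Otherwise both masses are 0 or both are 1.

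On $[1/3,1]\times[0,1]$, the function $F_x$ is nondecreasing and Lipschitz in both arguments, uniformly in $x$. It is also continuous in $x$.

**Lemma 1 (Local lead).** W.h.p., the following holds at all times, for all $z$, and for all $B,B'$ that are balls, $\emptyset$ or $\mathcal X$. Suppose that no sample of $B$ within distance $h$ of $z$ is spoiled, that $m_z(B)\ge1/3$, and that $B'$ is pure. Then
$$f_j(z)-f_i(z)\ge F_z\big(m_z(B),m_z(B')\big)-O(\Delta)\qquad\text{for all }i\ne j.\tag{4}$$

*Proof.* The relative VC inequality [15, Section 5] states that, for a class of finite VC dimension, w.h.p. every member $A$ has empirical measure within $O(\sqrt{P(A)\log N/N}+\log N/N)$ of $P(A)$.

Apply it to the sets $(B_1\cap B)\times\{S\}$, where $B_1$ is an open or closed ball of radius at most $h$. Their VC dimension is bounded in terms of $d$ and $C$, and the error is $O(h^d\Delta)$. The kernel is a mixture of indicators of centered balls, so
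$$\frac1{Nh^d}\sum_nK\Big(\frac{x_n-z}h\Big)\mathbb I[x_n\in B,\ S_n^{\rm init}=S]=\mu(z)\nu_S(z)m_z(B)+O(\Delta).$$
Summing over $S$ with $B=\mathcal X$ estimates the normalization of the weights. Hence, uniformly,
$$\sum_nw_n(z)\,\mathbb I[x_n\in B,\ S_n^{\rm init}=S]=\nu_S(z)m_z(B)+O(\Delta).\tag{5}$$
This event concerns only the initial data, so it applies in every round.

Write $m=m_z(B)$ and $m'=m_z(B')$. For the average-based learner, the contributions to $f_j-f_i$ are as follows, up to $O(\Delta)$.

- Clean samples in $B$ are unchanged and contribute at least $mG$.
- Clean samples outside $B$ contribute at least 0 under adding. Under swapping, only those that started as $\{j\}$ can change, and they contribute at least $-(1-m)G$.
- Noisy samples in $B'$ now contain $j$ and contribute at least $sm'H$.
- The remaining noisy samples contribute at least $-(1-m')H$.

Their sum is (1). For the identification-based learner, the same count bounds the weight of $\{j\}$ from below by the first argument in (1). It bounds the weight of $\{i\}$ from above by the second. Both bounds hold up to $O(\Delta)$. The first argument is at least $\min G/3>0$, so monotonicity and Lipschitz continuity of $\Phi$ give (4). ∎

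**Lemma 2 (Persistence).** Fix $r>0$. W.h.p., whenever a ball of radius at least $r$ becomes pure, its samples contain $j$ at all later times, and no sample in the concentric ball of half the radius is modified again. Consequently, $x$ is won if $G(x)>0$ and a fixed ball centered at $x$ w.h.p. becomes pure.

*Proof.* Under adding, samples keep $j$. At a point of the half ball, every sample of positive weight contains $j$. Thus $f_j\ge f_i$ for all $i$, and (R1) forbids modification.

Under swapping, every sample in the pure ball $B$ has $m_{x_n}(B)\ge1/2-O(h/r)$ by (3). Since $F(1/2,1/2)=0$, applying (4) with $B'=B$ gives $f_j-f_i\ge-O(\Delta)>-\tau_t$ at $x_n$. By (R1) and induction, nothing in $B$ changes.

In both cases the half ball stays pure. Near its center, the final lead of $j$ is therefore at least $F(1,1)-o(1)=\Phi(G+sH,0)-o(1)>0$. ∎

**Lemma 3 (Barrier).** Let $\sigma>0$, let $U$ be open, and let $O$ be an open set of points won by $j$. Suppose $\bar a<\sigma$ on $\overline U\setminus O$ and $\bar b<\sigma$ on $\partial U\setminus O$. Then w.h.p. no sample in $U$ is spoiled before round $T(\sigma)$.

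*Proof.* Let $V$ be the open $r$-neighborhood of $U$. For small $r$,
$$\overline V\subseteq O\cup\{\bar a<\sigma\},\qquad \overline V\setminus U\subseteq O\cup\{\bar b<\sigma\}.$$
By compactness, there is $\delta>0$ such that the compact set
$$O_0=\{x\in\overline V:\bar a\ge\sigma-\delta\}\cup\{x\in\overline V\setminus U:\bar b\ge\sigma-\delta\}$$
lies in $O$. Finitely many neighborhoods from Definition 2 cover $O_0$, so w.h.p. no sample in $O_0$ is ever spoiled.

Suppose the first round in which a sample $x_n\in V$ is spoiled precedes $T(\sigma)$. Then $x_n\notin O_0$ and the threshold is at least $\sigma$.

If $x_n\in U$, all samples within distance $h$ lie in $V$ and are unspoiled. By (4), every rival leads $j$ at $x_n$ by at most $\bar a(x_n)+o(1)<\sigma$. This contradicts (R1).

If $x_n\notin U$, then $x_n\in B=B(y,r)\subseteq V$ for some $y\in U$. Moving toward $y$ gives a view $z$ with $|z-y|\le r-\rho h$. By (3), $m_z(B)\ge1-\theta-o(1)$. By (4), every rival leads $j$ at $z$ by at most $\bar b(x_n)+o(1)<\sigma$. This again contradicts (R1). ∎

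**Lemma 4 (Front).** Suppose the schedule dwells at $\sigma>0$. Let $V$ be a connected open set with $b>\sigma$ throughout and $a(x_0)>\sigma$ for some $x_0\in V$. Suppose that in each compact subset of $V$, w.h.p. no sample is spoiled before round $T(\sigma)$. Then every $x\in V$ is won by $j$.

*Proof.* Join $x_0$ to $x$ by a path $\Gamma\subset V$. Choose $r,\delta>0$ so that the closed $4r$-neighborhood of $\Gamma$ lies in $V$ and satisfies $b\ge\sigma+3\delta$, and so that $a\ge\sigma+3\delta$ on $B(x_0,4r)$. W.h.p., no sample in this neighborhood of $\Gamma$ is spoiled before $T(\sigma)$. By Lemma 2, pure balls of radius at least $r$ inside it stay pure until then.

Call a round *active* if $t<T(\sigma)$ and $\tau_t\le\sigma+\delta$. By (4) with $B=\mathcal X$ and $B'=\emptyset$, and by (R2), the first active round makes $B(x_0,r)$ pure.

Choose $\zeta>0$ so that $F(1,\Theta(\rho+\zeta))\ge b-\delta$ everywhere. Suppose $B'=B(y,r')$ is pure, with $y\in\Gamma$ and $r\le r'\le2r$. By (3), every view $z$ of a sample in $B(y,r'+\zeta h)$ satisfies
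$$m_z(B')\ge\Theta(\rho+\zeta)-o(1).$$
By (4), $j$ leads at $z$ by at least $\sigma+2\delta-o(1)$. The next active round therefore makes $B(y,r'+\zeta h)$ pure.

Thus $\lceil r/(\zeta h)\rceil$ active rounds enlarge a pure ball $B(y,r)$ to $B(y,2r)$. The larger ball contains $B(y',r)$ whenever $|y'-y|\le r$. A fixed finite chain of centers along $\Gamma$ reaches $x$, using $O(1/h)$ active rounds in total. Dwelling supplies these rounds.

Finally, $G(x)>0$. This follows from $G\ge b>0$ for the average-based learner and from Assumption 1 for the other. Lemma 2 completes the proof. ∎

**Proof of Theorem 1.** We use the cut wire theorem [16, Theorem 5.2]: if no connected subset of a compact metric space meets both of two closed sets, then the space splits into two disjoint compact sets, one containing each.

Assume inductively that $P_{l-1}$ is open and won. The sets
$$\Sigma=\{\bar a\ge\sigma_l\}\setminus P_{l-1}\ \subseteq\ Z=\{\bar b\ge\sigma_l\}\setminus P_{l-1}$$
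are compact. Take $x\notin Q_l$. No connected subset of $Z\cup\{x\}$ meets both $\{x\}$ and $\Sigma$. Hence $Z\cup\{x\}$ splits into disjoint compact sets $Z_1\ni x$ and $Z_2\supseteq\Sigma$, and $Q_l\subseteq Z_2$.

Choose an open set $U\supseteq Z_1$ whose closure misses $Z_2$. Then $\overline U$ misses $\Sigma$ and $\partial U$ misses $Z$. Lemma 3 with $O=P_{l-1}$ shows that w.h.p. no sample in $U$ is spoiled before $T(\sigma_l)$.

The set $U$ misses $Q_l$, so $Q_l$ is closed and $P_l$ is open. Every compact set disjoint from $Q_l$ is covered by finitely many such $U$. Lemma 4 therefore applies to each component of $P_l$, which completes the induction.

Levels $\sigma_l\ge1$ give $P_l=\emptyset$ and can be deleted. The assertion about slow schedules follows. ∎

**Proof of Theorem 2.** Write $a_j,b_j$ for the levels of label $j$. Since $\Phi(g,e)=-\Phi(e,g)$, the rival levels of either label are exactly the levels $a,b$ of the other. The open sets $P^1,P^2$ are disjoint by Theorem 1.

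Fix $\xi<\xi'$, and use primes for quantities at $\xi'$. By (1), $a_1,b_1$ increase strictly with $\xi$, while $a_2,b_2$ decrease strictly. By compactness, all four changes have size at least $2\delta$ everywhere when $\delta>0$ is small.

Take levels of spacing $\delta$ with $\sigma_1>1$ and $\sigma_L=\delta$. Run (2) for label 2 at $\xi$ and for label 1 at $\xi'$:
$$\begin{aligned}
Q_l&=[\{b_1\ge\sigma_l\}\setminus P_{l-1};\{a_1\ge\sigma_l\}],&P_l&=[\{b_2>\sigma_l\}\setminus Q_l;\{a_2>\sigma_l\}],\\
Q'_l&=[\{b'_2\ge\sigma_l\}\setminus P'_{l-1};\{a'_2\ge\sigma_l\}],&P'_l&=[\{b'_1>\sigma_l\}\setminus Q'_l;\{a'_1>\sigma_l\}].
\end{aligned}$$
Initially $Q'_1=\emptyset=P_0$. Monotonicity of $[\,\cdot\,;\cdot\,]$ and the gaps $2\delta$ give
$$Q'_l\subseteq P_{l-1}\ \Longrightarrow\ Q_l\subseteq P'_l\ \Longrightarrow\ Q'_{l+1}\subseteq P_l.$$
Hence $Q_L\subseteq P'_L\subseteq P^1(\xi')$.

Let $x\notin P^2(\xi)$ satisfy $|a_1(x)|>\delta$. If $a_1(x)>\delta$, then $x\in Q_L$, because $x\notin P_{L-1}$. If $a_2(x)>\delta$, then again $x\in Q_L$, because otherwise $x\in P_L$. Letting $\delta\to0$, we conclude that
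$$E_\xi:=\mathcal X\setminus\big(P^1(\xi)\cup P^2(\xi)\cup\{G-H=-2\xi\}\big)\subseteq P^1(\xi').$$
Since $E_{\xi'}$ misses $P^1(\xi')$, the sets $E_\xi$ are pairwise disjoint. So are the sets $\{G-H=-2\xi\}$. Only countably many members of either family can have positive measure. This proves the partition claim, and Theorem 1 gives convergence. ∎

**Proof of Theorem 3.** Consider the inequality
$$\Phi\big(\gamma+s\theta\eta,\ (1-\theta)\eta\big)>\Phi(\eta,\gamma).\tag{6}$$
For the three rows of Table 1, it reduces respectively to
$$(2-\theta)\eta<2\gamma,\qquad(1-\theta)\eta^2<\gamma^2,\qquad(1-\theta)\eta<\gamma.$$
Thus (6) holds when $\eta<\kappa\gamma$ and is strictly reversed when $\eta>\kappa\gamma$. Its left side is always at least $-\Phi(\eta,\gamma)$, so it is positive whenever (6) holds. This shows that $I$ is nonempty in part 1.

For part 1, note that $b$ is nondecreasing in $G$ and nonincreasing in $H$. Indeed, it equals $G-(1-\theta-s\theta)H$ for the average-based learner, and it is an increasing function of $G/H$ for the other. Hence $\bar a<\sigma<b$ on $\overline D$.

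Use the single level $\sigma$ in (2). A component of $\{\bar b\ge\sigma\}$ that meets $D$ cannot meet $\partial D$. It therefore lies in $D$ and misses $\{\bar a\ge\sigma\}$. So $Q_1$ misses $D$, which gives $D\subseteq P_1$. Apply Theorem 1.

For part 2, we have $a_2(x)>\max\{0,b_1(x)\}$, since $\kappa\ge1$. Choose $\sigma$ and a ball $U$ centered at $x$ with $\max\{0,b_1\}<\sigma<a_2$ on $\overline U$. Apply Lemma 3 to label 2 with $O=\emptyset$. W.h.p., no sample in $U$ is spoiled before $T(\sigma)$. At that time, (4) shows that label 2 leads by more than $\sigma$ within distance $\rho h$ of the half ball.

If $T(\sigma)=R+1$, this is the claim. Otherwise, round $T(\sigma)$ makes the half ball pure for label 2 by (R1) and (R2), and Lemma 2 applies. ∎

**Proof of Theorem 4.** Substitute $G=W(1+v)/2$ and $H=W(1-v)/2$ into (1). The levels of label 1 become
$$a=\alpha(v),\qquad b=\beta(v),\qquad\bar a=\alpha(-v),\qquad\bar b=\beta(-v),$$
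where $\alpha,\beta$ are continuous and strictly increasing. Put $c=\beta(0)$.

For the average-based learner, $\alpha(v)=Wv$ and $c=(1+s)\theta W/2$. For the identification-based learner, $\alpha(v)=v$, and $c$ equals $\theta/(2-\theta)$ under adding and $\theta$ under swapping. In every case, $c=\alpha(v^*)$. Each argument below uses a single level $\sigma$ in (2), followed by Theorem 1.

*Part 1.* By symmetry, suppose $v>0$ on the piece. Join the given point to a peak point by a path $\Gamma$ inside the piece. Choose $\sigma>c$ below both $\min_\Gamma b$ and the value of $a$ at the peak. Then $Q_1\subseteq\{\bar b>c\}=\{v<0\}$, so $\Gamma\subseteq P_1$.

*Part 2.* Near each of its points, $\{v=0\}$ separates exactly one positive piece from one negative piece. By compactness, there are finitely many pieces, and their closures cover $\mathcal X$. Call a piece *weak* if its peak is below $v^*$.

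First suppose all pieces are weak, and assume by symmetry that $\max v>\max(-v)$. Choose
$$\alpha(\max(-v))<\sigma<\alpha(\max v)<c.$$
Then $Q_1=\emptyset$. Since $b\ge c$ on $\{v\ge0\}$, the set $P_1$ contains the closure of a piece on which $v$ attains its maximum. That piece has a boundary point, and $P_1$ is open, so $P_1$ meets $\{v<0\}$.

Otherwise, connectedness of $\mathcal X$ gives a weak piece $D$ and a non-weak piece $D'$ with a common boundary point $y$. By symmetry, suppose $v<0$ on $D$ and $v>0$ on $D'$. Take a path $\Gamma\subset D'\cup\{y\}$ from $y$ to a peak point of $D'$.

The set $\overline D$ is relatively open in $\{v\le0\}$. Hence there is an open set $U\supseteq\overline D$ with $v>0$ on $\overline U\setminus\overline D$. Choose $\varepsilon>0$ so small that $v>\varepsilon$ on $\partial U\cup(\Gamma\setminus U)$ and
$$\sigma:=\beta(-\varepsilon)>\max_{\overline D}\bar a.$$
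This is possible because $D$ is weak.

Now $\{\bar b\ge\sigma\}=\{v\le\varepsilon\}$ misses $\partial U$ and $\Gamma\setminus U$, while $\{\bar a\ge\sigma\}$ misses $\overline U$. Therefore $Q_1$ misses $\Gamma$. Also $b\ge c>\sigma$ on $\Gamma$, and $a\ge c>\sigma$ at the peak of $D'$. Thus $y\in P_1$, and the open set $P_1$ meets $D$. ∎

**Proof of Theorem 5.** By (5), w.h.p. $j$ initially has the strictly highest score throughout some fixed ball $B=B(x,r)$. This remains true at $z\in B$ as long as no other label has been inserted within distance $h$ of $z$, because inserting $j$ never lowers $f_j-f_i$. Moreover, an inserted label must have a highest score at every view.

In case 1, induction shows that only $j$ is inserted in $B(x,r-th)$ during the first $t$ rounds. Since $(R+1)h\to0$, the claim follows.

In case 2, consider the first insertion of another label in $B$. Move from that sample toward $x$ by distance $h$, stopping at $x$ if it is reached. This gives a view whose $h$-neighborhood lies in $B$. Label $j$ is strictly highest there, which is a contradiction.

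In case 3, (4), (R1) and (R2) make a fixed ball around $x$ pure in round 1, and Lemma 2 applies. ∎

## 4 Results and Discussion

This section derives consequences of the theorems. We report no experiments.

### 4.1 Noise Robustness

Take voting with adding and $\rho=0$, for any $C$. Suppose the noise level is at most $\eta$, and each wrong label appears in a clean set with probability at most $q<1$. The sets may otherwise depend on $x$ in any continuous way. Then $G\ge(1-q)(1-\eta)$.

In the worst case, the unrefined learner needs $\eta<(1-q)/(2-q)$. In the setting of Theorem 3, refinement succeeds when
$$\eta<\frac{4(1-q)}{7-4q}.$$
Two-label data with $G=(1-q)(1-H)$ show that this bound is sharp. For singleton sets, the three rows of Table 1 give the critical noise rates $4/7$, $2-\sqrt2$ and $2/3$.

### 4.2 Role of Swapping

Swapping repairs more noise than adding, but it needs stronger classes. Consider the generation process of [1] with $C=2$, ambiguity level $q$ and flip probability $\eta_0<1/2$, leaving full sets unchanged. Then
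$$W=1-q,\qquad v=(1-2\eta_0)\big(p(1\mid x)-p(2\mid x)\big),$$
and both unrefined learners are Bayes consistent.

Take $\eta_0=0.3$, $\rho=0$ and a slow schedule. Every peak is at most $0.4<1/2$. So swapping is inconsistent on *every* problem that meets the nondegeneracy conditions of Theorem 4. Adding is consistent whenever $|p(1\mid x)-p(2\mid x)|$ exceeds $5/8$ somewhere in each piece, for the average-based learner. The corresponding value for the identification-based learner is $5/6$.

Even adding can erase a class. On the circle with uniform inputs, let $p(1\mid x)-p(2\mid x)$ rise linearly from $-1/3$ to $1$ and then fall linearly back. With $\eta_0=0.3$, we have $-2/15\le v\le2/5$, so
$$\max H/\min G=17/13<4/3.$$
Apply Theorem 3 with $D=\mathcal X$ and $\sigma$ slightly above $\alpha(2/15)$. For every row of Table 1, the output is w.h.p. the constant 1. This example satisfies the bounded level set density assumption of [1]. The assumption on the learner there therefore cannot be replaced by ordinary consistency.

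### 4.3 Importance of Smoothness Constraints

Wider augmentations decrease $\theta$, and with it both $\kappa$ and $v^*$. They protect weak classes at the cost of repairing less noise. For the average-based learner, the four levels depend on the update and the augmentations only through $(1+s)\theta$. Swapping with $\theta=1/4$ thus has exactly the same flooded regions as adding without augmentation. Once the augmentation radius reaches the bandwidth, no schedule overturns a strict limiting decision of the base learner.

### 4.4 Parameter Sensitivity

For $\gamma<\eta<\kappa\gamma$, the interval $I$ in Theorem 3 is the exact worst-case range of successful constant thresholds, up to its endpoints. To see this, take two-label data with $(G,H)=(\gamma,\eta)$ at $x$. Below $I$, Theorem 5(3) gives $x$ to the wrong label. Above $I$, Lemma 3 applied to label 2 shows that no wrong singleton near $x$ is corrected.

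The number of rounds is also determined. The proof of Lemma 4 purifies each compact subset of $D$ in $O(1/h)$ rounds. By Theorem 5(1), $o(1/h)$ rounds cannot overturn dominant noise.

## 5 Conclusions

With kernel learners, iterative refinement moves labels by fronts whose reach can be computed from the annotation distribution. The fronts repair dominant noise up to a sharp ratio, and they erode classes below a sharp peak margin. Adding, swapping and smoothness constraints each change these two constants explicitly.

For general distributions with three or more labels, we obtain the optimal guarantee in terms of $(G,H)$, but not the complete limit. Swapping on sets of intermediate size, finitely many random augmentations, and learners with learned representations also remain open.

## References

[1] Z. Lian, M. Xu, L. Chen, L. Sun, B. Liu, L. Feng, and J. Tao, "IRNet: Iterative refinement network for noisy partial label learning," arXiv:2211.04774.

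[2] Y. Zhang, S. Zheng, P. Wu, M. Goswami, and C. Chen, "Learning with feature-dependent label noise: A progressive approach," *ICLR*, 2021.

[3] N. Xu, B. Liu, J. Lv, C. Qiao, and X. Geng, "Progressive purification for instance-dependent partial label learning," *ICML*, 2023.

[4] E. Hüllermeier and J. Beringer, "Learning from ambiguously labeled examples," *Intelligent Data Analysis*, 2006.

[5] R. Jin and Z. Ghahramani, "Learning with multiple labels," *NeurIPS*, 2002.

[6] J. Lv et al., "On the robustness of average losses for partial-label learning," arXiv:2106.06152.

[7] T. Cannings, Y. Fan, and R. Samworth, "Classification with imperfect training labels," *Biometrika*, 2020.

[8] D. Wilson, "Asymptotic properties of nearest neighbor rules using edited data," *IEEE Trans. Systems, Man, and Cybernetics*, 1972.

[9] J. Koplowitz and T. Brown, "On the relation of performance to editing in nearest neighbor rules," *Pattern Recognition*, 1981.

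[10] C. Wei, K. Shen, Y. Chen, and T. Ma, "Theoretical analysis of self-training with deep networks on unlabeled data," *ICLR*, 2021.

[11] J. Gravner and D. Griffeath, "Threshold growth dynamics," *Trans. Amer. Math. Soc.*, 1993.

[12] V. Falgas-Ravry and A. Sarkar, "Bootstrap percolation in random geometric graphs," arXiv:2110.12166.

[13] K. Ciesielski, G. Herman, and T. Y. Kong, "General theory of fuzzy connectedness segmentations," *J. Math. Imaging Vision*, 2016.

[14] T. Ilmanen, "Elliptic regularization and partial regularity for motion by mean curvature," *Mem. Amer. Math. Soc.*, 1994.

[15] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM: Probability and Statistics*, 2005.

[16] S. Nadler, *Continuum Theory: An Introduction*. Marcel Dekker, 1992.
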